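# The Query Complexity of Non-Log-Concave Sampling under Dissipativity, and the Suboptimality of SGLD

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness and dissipativity are the standard assumptions under which stochastic gradient Langevin dynamics (SGLD) is analyzed for non-log-concave targets. We determine the complexity of sampling under these assumptions. Let $f$ be $L$-smooth and $(m,b)$-dissipative on $\mathbb R^d$, and put $\kappa=L/m$ and $N=d+\beta b$. When $\beta b\le d\log\kappa$, the minimax number of queries needed to sample from the density proportional to $e^{-\beta f}$ is
$$\kappa^{\frac{(d-1)N}{2(d-1+N)}}$$
up to a factor $C^d$, with $C$ an absolute constant. We also give matching bounds at all lower temperatures. For bounded $\beta b$ the exponent is $d/4+O(1)$, half that of grid search. The optimal sampler is exact, and a variant needs only stochastic gradients. We further show that the worst-case Poincaré and inverse Cheeger constants scale as $\kappa^{N/2}$ up to a factor $C^N$, where the bound in use was $e^{O(\kappa N)}$. Consequently SGLD converges in a number of steps polynomial in $\kappa$. For large $\kappa$, however, it needs at least the square of the optimal number of queries from its usual Gaussian start, for every constant step size and every mini-batch size.

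## 1 Introduction

We consider sampling from a density $\pi\propto e^{-\beta f}$ on $\mathbb R^d$, where $f$ may be nonconvex and $\beta>0$ is the inverse temperature. The most common methods discretize the Langevin diffusion
$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2/\beta}\,dB_t,\tag{1.1}$$
which leaves $\pi$ invariant. When $f=n^{-1}\sum_{i=1}^nf_i$ is an average over data, an Euler step with a mini-batch gradient gives SGLD (Welling and Teh, 2011).

The non-asymptotic theory of SGLD beyond log-concavity was developed for one class of potentials. Their gradients are $L$-Lipschitz, and they are dissipative: $\langle\nabla f(x),x\rangle\ge m\|x\|^2-b$. Raginsky et al. (2017) and Xu et al. (2018) gave the first guarantees on this class. Zou et al. (2021) showed that $\tilde O(d^4\beta^2\rho^{-4}\epsilon^{-2})$ stochastic gradients give total variation error $\epsilon$, where $\rho$ is the Cheeger constant of $\pi$ restricted to a large ball. Later work improved the polynomial factors.

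The dominant factor in these bounds is the isoperimetric constant. Write $\kappa=L/m$ and $N=d+\beta b$. The general estimate of $1/\rho$, and of the Poincaré constant, has the form $e^{O(\kappa N)}$, and Zou et al. (2021) remark on the difficulty of bounding $\rho$ tightly. This leaves three questions. How many queries does sampling on this class require? How small can $\rho$ be? Is SGLD close to optimal? Our contributions are the following.

- We determine the minimax query complexity up to a factor $C^d$, for all $d\ge2$, $\kappa\ge3$ and $\beta b\ge0$. In fixed dimension this is the exact order, without logarithmic losses. For $b=0$ it is $\kappa^{1/3}$ in the plane, $\kappa^{3/5}$ in three dimensions, and $\kappa^{d(d-1)/(4d-2)}$ in general.

- The optimal sampler returns exact samples. With stochastic gradients only, it reaches error $\epsilon$ at an extra cost that is polynomial in the parameters and in $\log(1/\epsilon)$.

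- We prove that the worst-case Poincaré and inverse Cheeger constants scale as $\kappa^{N/2}$ up to a factor $C^N$. Their dependence on $\kappa$ is therefore polynomial.

- We show that the worst-case iteration complexity of SGLD lies roughly between $\kappa^{N/2}$ and $\kappa^N$. SGLD is thus at least quadratically slower than the optimal sampler.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\mathcal B(x,r)$ for a closed ball, and $\sigma$ for the uniform probability measure on the unit sphere. We write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. They never depend on $d,L,m,b$ or $\beta$.

## 2 Related Work

Following Zou et al. (2021), Das et al. (2023) obtained better rates for SGLD under Poincaré and log-Sobolev inequalities. Li and Wang (2022) proved a first-order bias bound under additional smoothness. Chen et al. (2026) gave a stochastic gradient sampler with polylogarithmic dependence on $1/\epsilon$. These results take an isoperimetric constant as input. For dissipative potentials, that constant is usually bounded as in Raginsky et al. (2017), using the Lyapunov criterion of Bakry et al. (2008) and the oscillation of $\beta f$ on a large ball. This exponential bound remains in use (Naldi et al., 2026).

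Lower bounds exponential in $d$ were proved by Lee et al. (2018) for mixtures, and by Chak (2024) for several classes, including dissipative potentials. For $L$-log-smooth densities with second moment at most $M$, He and Zhang (2025) showed that the complexity is $(LM/(d\epsilon))^{\Theta(d)}$, with exponent about $d/2$ in the lower bound. For dissipative potentials, Vacher et al. (2025) gave a reverse diffusion sampler whose cost is polynomial in fixed dimension and grows like $L^{(d+3)/2}\epsilon^{-(d+2)}$. Their method needs only an upper bound on the Hessian and no knowledge of the parameters. When $b=0$, rejection sampling from a Gaussian costs $\kappa^{d/2}$. To our knowledge, neither an exponent near $d/4$ nor a matching lower bound was known for the dissipative class.

Several of our tools have precedents. The radial monotonicity we use strengthens the generalized unimodality of Olshen and Savage (1970). Raginsky et al. (2017) integrate along rays to bound $f$ from below. Chandrasekaran et al. (2010) studied the isoperimetry of star-shaped bodies. Rejection envelopes on geometrically spaced intervals give optimal samplers in one dimension (Chewi et al., 2022).

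## 3 Review of SGLD and the Oracle Model

Given step sizes $\eta_k$ and a mini-batch size $B$, SGLD iterates
$$x_{k+1}=x_k-\frac{\eta_k}{B}\sum_{i\in\mathcal I_k}\nabla f_i(x_k)+\sqrt{2\eta_k/\beta}\,\xi_k .\tag{3.1}$$
The sets $\mathcal I_k$ are independent uniform $B$-subsets of $\{1,\dots,n\}$, and the $\xi_k$ are independent standard Gaussian vectors. The output is $x_K$ for some $K\ge1$. Throughout we use the initialization $x_0\sim\mathcal N(0,I/(2\beta L))$ of Zou et al. (2021).

We compare SGLD with arbitrary randomized adaptive algorithms that know $d,L,m,b$ and $\beta$. A *query* at $x$ returns $f(x)$ and $\nabla f(x)$. A *stochastic gradient evaluation* at $x$ returns $\nabla f_i(x)$ for a fresh uniform index $i$. We count oracle calls and do not restrict the computation between them.

## 4 Main Results

We first specify the class of potentials and the quantity to be determined.

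**Assumption 4.1 (Dissipativity).** There are $m>0$ and $b\ge0$ such that $\langle\nabla f(x),x\rangle\ge m\|x\|^2-b$ for every $x$.

**Assumption 4.2 (Smoothness).** The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

Let $\mathcal F$ be the class of functions that satisfy both assumptions. We suppose throughout that $d\ge2$ and $\kappa=L/m\ge3$.

**Definition 4.3 (Query complexity).** $\mathsf Q$ is the smallest integer $q\ge1$ for which some algorithm makes at most $q$ queries and, for every $f\in\mathcal F$, outputs a point whose law is within total variation distance $1/10$ of $\pi$.

The answer is expressed through
$$N=d+\beta b,\qquad \alpha=\frac{(d-1)N}{2(d-1+N)},\qquad \tau=1\vee\frac{N}{d\log(\kappa N/d)},$$
$$\Psi=\kappa^{\alpha}\,\tau^{d/2}\,(\tau\wedge\kappa)^{1/2}.\tag{4.1}$$

**Theorem 4.4.** For all $d\ge2$, $\kappa\ge3$ and $\beta b\ge0$,
$$C^{-d}\,\Psi\le\mathsf Q\le C^d\,\Psi .$$
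Moreover, after $C^d\Psi$ preliminary queries, Algorithm 1 in Section 6.3 produces independent exact samples from $\pi$, at an expected cost of at most $4\Psi$ queries each.

The factor $\kappa^\alpha$ is the cost of finding a narrow cone that carries most of the mass. The factors involving $\tau$ matter only at low temperature, where the mass can also hide in a small well. If $\beta b\le d\log\kappa$, then $\tau\le2$, and we obtain the following.

**Corollary 4.5.** If $\beta b\le d\log\kappa$, then $C^{-d}\kappa^\alpha\le\mathsf Q\le C^d\kappa^\alpha$. In particular, $\mathsf Q=\Theta(\kappa^\alpha)$ as $\kappa\to\infty$ with $d$ and $\beta b$ fixed.

**Remark 4.6.** The exponent satisfies $\frac1{2\alpha}=\frac1{d-1}+\frac1N$. It increases from $d(d-1)/(4d-2)$ at $b=0$ to $(d-1)/2$ as $\beta b\to\infty$. In the latter limit, $\Psi\sim(\bar\kappa/\log\bar\kappa)^{d/2}$ with $\bar\kappa=\kappa N/d$, which is the scale found by He and Zhang (2025) under a moment bound alone. The hard instances behind Corollary 4.5 have a $\sqrt{\beta L^3}$-Lipschitz Hessian, so a Hessian Lipschitz condition at that scale does not lower the exponent.

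We next turn to stochastic gradients.

**Assumption 4.7 (Smooth components).** We have $f=n^{-1}\sum_if_i$, each $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i(0)\|\le G$ for a known $G$.

Under this assumption we put $D^2=\kappa N+\beta G^2/L$.

**Theorem 4.8.** Under Assumptions 4.1 and 4.7, for every $\epsilon\in(0,1)$ there is an algorithm with total variation error at most $\epsilon$ that uses only stochastic gradient evaluations. Their expected number is at most
$$C^d\,\Psi\,D^4\log^4(D/\epsilon).$$

This bound does not depend on $n$. The lower bound of Theorem 4.4 applies to stochastic gradients as well, since all the $f_i$ may be equal. Gradient noise therefore changes the exponent of $\kappa$ by at most $2$, in every dimension.

## 5 Sharp Isoperimetric Constants and the Convergence Rate of SGLD

**Definition 5.1 (Cheeger and Poincaré constants).** For a probability density $\mu$, let $\rho(\mu)$ and $C_P(\mu)$ be the best constants such that, for all bounded Lipschitz $g$,
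$$\rho(\mu)\inf_{a\in\mathbb R}\int|g-a|\,d\mu\le\int\|\nabla g\|\,d\mu,\qquad \operatorname{Var}_\mu(g)\le C_P(\mu)\int\|\nabla g\|^2\,d\mu .$$

This $\rho$ agrees with the Cheeger constant defined through the boundary measure of sets (Bobkov and Houdré, 1997).

**Theorem 5.2.** Let $N\ge3$ and $f\in\mathcal F$. Let $\mu$ be $\pi$, or $\pi$ conditioned on a ball centered at the origin. Then
$$\frac{\sqrt{\beta L}}{\rho(\mu)}\le(C\kappa)^{N/2},\qquad \beta L\,C_P(\mu)\le(C\kappa)^{N/2}.$$
Conversely, there is an $f\in\mathcal F$ for which both left-hand sides, with $\mu=\pi$, are at least $(c\kappa)^{N/2}$.

**Remark 5.3.** The theorem covers the truncated target of Zou et al. (2021) and the spectral gap of Raginsky et al. (2017). In their guarantees it replaces $e^{O(\kappa N)}$ by $\kappa^{O(N)}$. At low temperature it gives $\limsup_{\beta\to\infty}\beta^{-1}\log C_P(\pi)\le\frac b2\log(C\kappa)$, in place of $O(\kappa b)$.

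**Theorem 5.4.** Consider SGLD as in Section 3, with any mini-batch size.

(a) Let $N\ge3$ and $\epsilon\in(0,1)$. Under Assumptions 4.1 and 4.7, a suitable constant step size gives total variation error at most $\epsilon$ with
$$K\le(C\kappa)^N D^4\epsilon^{-2}\log^2(\kappa/\epsilon).$$

(b) Let $\kappa\ge C$. Fix $K$, and fix either a constant step size $\eta>0$ or a deterministic schedule with all $\eta_k\le2/L$. If the total variation error is at most $1/10$ whenever $f_1=\dots=f_n\in\mathcal F$, then
$$K\ge\big(c\kappa/\log^3\kappa\big)^{N/2}.$$

Since $2\alpha<N/2$, part (b) and Corollary 4.5 give $K\ge\mathsf Q^2$ for fixed $d$ and $\beta b$ and all large $\kappa$.

## 6 Proof Outline

This section proves Theorem 4.4 from five lemmas. The other theorems are proved in Appendix A, and the lemmas in Appendix B.

### 6.1 Proof Technique and Novelty

**Proof technique.** Along a ray from the origin, a dissipative density can grow no faster than $t^{\beta b}$. An upper bound on the density over one sphere therefore gives an upper bound everywhere outside that sphere.

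Suppose $d$ and $\beta b$ are fixed, and measure length in units of $(\beta L)^{-1/2}$. Most of the mass then lies within radius $R\asymp\sqrt\kappa$. Learning the density on a sphere of radius $r$, and on geometrically spaced spheres inside it, takes about $r^{d-1}$ queries. The resulting envelope overestimates the total mass by a factor of at most about $(R/r)^N$. Balancing these two costs gives $\kappa^\alpha$.

The lower bound uses the same radius. We let the density decay beyond radius $r$, except in one cone of angle $1/r$, which is as narrow as smoothness allows. That cone dominates the mass when $r^{-(d-1)}(R/r)^N\gtrsim1$, and finding it takes about $r^{d-1}$ queries.

**Technical novelty.** Lyapunov arguments use dissipativity outside a ball of radius $R$ and use only smoothness inside it, at a cost of $e^{O(R^2)}$. We use dissipativity at every radius. This is what allows the sampler to stop its exhaustive search at $r\ll R$. It also reduces Theorem 5.2 to one-dimensional Hardy inequalities and an estimate on a ball whose radius does not depend on $\kappa$.

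### 6.2 Normalization and Radial Comparison

Put $s=\beta b$ and $V(x)=\beta\big[f(x/\sqrt{\beta L})-f(0)\big]$. This maps $\mathcal F$ onto the class $\mathcal V$ of functions with
$$V(0)=0,\qquad \nabla V\text{ 1-Lipschitz},\qquad\langle\nabla V(x),x\rangle\ge\|x\|^2/\kappa-s .$$
We work in these coordinates from now on. Write $p=e^{-V}$, $Z=\int p$ and $\pi=p/Z$. For a unit vector $\theta$, define
$$\nu_\theta(t)=t^{d-1}p(t\theta),\qquad\omega(t)=t^{N-1}e^{-t^2/(2\kappa)},\qquad R=\sqrt{2\kappa N}.$$

**Lemma 6.1.** Let $V\in\mathcal V$.

(a) For every $\theta$, the ratio $\nu_\theta/\omega$ is nonincreasing on $(0,\infty)$.

(b) For $0<r\le R$ we have $\int_0^r\omega\ge\frac12(r/R)^N\int_0^\infty\omega$. For $t>0$ we have $\pi(\|x\|>t)\le2^{N/2}e^{-t^2/(4\kappa)}$.

(c) For every $x$ we have $|V(x)|\le\|x\|^2+2s$.

We also use the standard bounds on spherical caps:
$$(\delta/4)^{d-1}\le\sigma\{\theta:\|\theta-u\|\le\delta\}\le\delta^{d-1}\qquad(\|u\|=1,\ 0<\delta\le1).\tag{6.1}$$

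### 6.3 Construction of the Sampler

Set
$$w^2=\frac{N}{60\tau},\qquad\gamma=1+\frac{w^2}N,\qquad r=R\wedge\big(2R\kappa^{-\alpha/N}\big).$$
Since $\alpha/N\le1/4$, we have $r\ge\sqrt{2N}>w$. Define radii by $t_1=w$ and $t_{j+1}=r\wedge\big((t_j+w)\vee\gamma t_j\big)$, stopping at the first $J$ with $t_J=r$. Call a point $x$ *covered* if $\|x\|\le r$ and $\big|\|x\|-t_j\big|\le w$ for some $j$.

> **Algorithm 1 (Radial envelope sampler).**
>
> 1. For each $j\le J$, query a maximal $w$-separated subset of the sphere of radius $t_j$.
> 2. For covered $x$, let $z$ be a nearest queried point, and set
> $$E(x)=\exp\big(-V(z)-\langle\nabla V(z),x-z\rangle+2w^2\big).$$
> 3. For uncovered $x=t\theta$, let $t_j$ be the largest radius below $t$, and set
> $$E(x)=E(t_j\theta)\,(t/t_j)^s\,e^{-(t^2-t_j^2)/(2\kappa)}.$$
> 4. Draw $x$ with density proportional to $E$ and query it. Output $x$ with probability $p(x)/E(x)$, and otherwise repeat this step.

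**Lemma 6.2.** For every $V\in\mathcal V$ we have $E\ge p$ and $\int E\le4\Psi Z$. Step 1 makes at most $C^d\Psi$ queries.

### 6.4 Construction of the Hard Instances

As in earlier lower bounds (Lee et al., 2018; Chak, 2024; He and Zhang, 2025), we hide the mass in a random set.

**Lemma 6.3.** Let $V_0\in\mathcal V$, and let $V_u\in\mathcal V$ and $S_u\subset\mathbb R^d$ depend on a random index $u$. Suppose that:

1. $V_u=V_0$ and $\nabla V_u=\nabla V_0$ outside $S_u$;
2. the target with potential $V_u$ gives $S_u$ probability at least $1/2$;
3. $\mathbb P(x\in S_u)\le1/M$ for every $x$.

Then $\mathsf Q\ge M/5$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and is supported in $(-1,1)$. For a unit vector $u$ and $\delta\in(0,1]$, let
$$\chi_u(x)=\chi\Big(\frac1\delta\Big\|\frac x{\|x\|}-u\Big\|\Big),\qquad S_u=\Big\{x\ne0:\Big\|\frac x{\|x\|}-u\Big\|\le\delta\Big\},$$
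with $\chi_u(0)=0$. For a constant $A\ge2$, put $r_0=A\sqrt N/\delta$ and $h(x)=\frac14\log(1+\|x\|^4/r_0^4)$. Define
$$V_0(x)=\frac{\|x\|^2}{2\kappa}+2Nh(x),\qquad V_u=V_0-(2N+s)\,h\,\chi_u .\tag{6.2}$$
We write $\mathfrak m_V(S)$ for $\int_Se^{-V}$ divided by the area of the unit sphere.

**Lemma 6.4 (Hidden cones).** There are absolute constants $A\ge2$ and $c_1\in(0,1)$ such that, for all $\delta\in(0,1]$, the functions (6.2) lie in $\mathcal V$, have 1-Lipschitz Hessians, and satisfy
$$\mathfrak m_{V_0}(\mathbb R^d)\le r_0^d,\qquad\mathfrak m_{V_u}(S_u)\ge r_0^d\,(c_1\delta)^{d-1+N}\kappa^{N/2}.$$

At low temperature we adapt the plateau construction of He and Zhang (2025). We stretch the wells radially so that they remain dissipative.

**Lemma 6.5 (Hidden wells).** There is an absolute constant $\tau_0$ such that, whenever $\tau\ge\tau_0$, some family satisfies the hypotheses of Lemma 6.3 with $M\ge C^{-d}\Psi$.

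*Proof of Theorem 4.4.* By Lemma 6.2, Step 4 is a valid rejection sampler with acceptance probability at least $1/(4\Psi)$. This proves the statement on exact samples. Stopping after $\lceil4\Psi\log10\rceil$ rounds gives $\mathsf Q\le C^d\Psi$.

For the lower bound take $\delta=c_1^{-1}\kappa^{-\alpha/(d-1)}$, so that $(c_1\delta)^{d-1+N}\kappa^{N/2}=1$. If $\delta\le1$, then by Lemma 6.4 and (6.1), Lemma 6.3 applies with $u\sim\sigma$ and $M=\delta^{-(d-1)}$. It gives
$$\mathsf Q\ge\delta^{-(d-1)}/5=c_1^{d-1}\kappa^\alpha/5 .$$
If $\delta>1$, the same inequality holds because $\mathsf Q\ge1$. This proves $\mathsf Q\ge C^{-d}\Psi$ when $\tau<\tau_0$. Lemmas 6.3 and 6.5 cover $\tau\ge\tau_0$. ∎

## 7 Conclusion

We determined the query complexity and the worst-case isoperimetric constants of the smooth dissipative class. For bounded $\beta b$, the optimal sampler uses about $\kappa^{d/4}$ queries, while the relaxation time of the Langevin diffusion is about $\kappa^{d/2}$ in the worst case.

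Three gaps remain. Our bounds do not identify the factor $C^d$, which matters when $\kappa$ is small. We do not know whether the overhead $D^4$ for stochastic gradients is necessary. Finally, the exponent of $\kappa$ for SGLD itself is located only between $N/2$ and $N+2$.

## Appendix A: Proofs of the Main Results

We keep the coordinates of Section 6.2. They divide $\rho$ by $\sqrt{\beta L}$, multiply $C_P$ by $\beta L$, and multiply step sizes by $L$. The initialization becomes $\mathcal N(0,I/2)$. Under Assumption 4.7, the components satisfy $\|\nabla V_i(x)\|\le\|x\|+\bar G$ with $\bar G=G\sqrt{\beta/L}$, and $D^2=\kappa N+\bar G^2$.

### A.1 Proof of Theorem 4.8

Let $R_\epsilon^2=4\kappa(N+\log(4/\epsilon))$, $\Omega=\mathcal B(0,R_\epsilon)$ and $D_\epsilon=R_\epsilon+\bar G$. Lemma 6.1(b) gives $\pi(\Omega^c)\le\epsilon/4$.

**Estimates.** Fix $x\in\Omega$, and let $U$ be uniform on $[0,1]$. Then $\langle\nabla V_i(Ux),x\rangle$ is an unbiased estimate of $V(x)$, bounded by $D_\epsilon^2$. Likewise $\nabla V_i(x)$ is an unbiased estimate of $\nabla V(x)$, bounded by $D_\epsilon$. We average $k=\lceil8D_\epsilon^4\log(2/\zeta)\rceil$ independent copies, where $\zeta\le1/2$ is chosen below.

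Call a value estimate *accurate* if its error is at most $1$, and a gradient estimate accurate if its error is at most $1/D_\epsilon$. A sum of $k$ independent centered vectors of norm at most $M$ has norm above $y$ with probability at most $2e^{-y^2/(2kM^2)}$ (Pinelis, 1994). Hence each estimate is accurate with probability at least $1-\zeta$.

**Algorithm.** Run Steps 1–3 with estimated values and gradients, and multiply $E$ by $e^2$. In Step 4, reject every proposal outside $\Omega$. For a proposal $x\in\Omega$, we use a Poisson product, as in Chen et al. (2026). Draw $P\sim\mathrm{Poisson}(4)$ and independent estimates $Y_0,\dots,Y_P$ of $V(x)$. Accept with probability
$$\frac{e^{-Y_0-1}}{E(x)}\prod_{j=1}^P\frac{2+Y_0-Y_j}4,\tag{A.1}$$
clipped to $[0,1]$. If $\lceil C\Psi\log(4/\epsilon)\rceil$ proposals are all rejected, output $0$. The expected number of estimates is at most $T=C^d\Psi\log(4/\epsilon)$.

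**Analysis.** Consider the idealized run in which every estimate is drawn from its law conditioned on being accurate. It can be coupled with the actual run so that the two differ with probability at most $\zeta T$.

In the idealized run, estimation changes the exponent in Step 2 by at most $2$, because $\|x-z\|\le2w\le D_\epsilon$. The proof of Lemma 6.2 then gives $E\ge p$ and $\int E\le4e^4\Psi Z$. It follows that (A.1) always lies in $[0,1]$.

Let $\tilde V(x)$ be the mean of a conditioned value estimate. Then $|\tilde V-V|\le2D_\epsilon^2\zeta/(1-\zeta)\le4D_\epsilon^2\zeta$. Since $\mathbb Ea^P=e^{4(a-1)}$, the mean of (A.1) given $E$, $x$ and $Y_0$ equals $e^{-\tilde V(x)-3}/E(x)$. An accepted point therefore has density proportional to $e^{-\tilde V}\mathbf 1_\Omega$.

Take $\zeta=c\epsilon/(T+D_\epsilon^2)$. Each round then accepts with probability at least $c/\Psi$. Truncation, coupling, the difference between $\tilde V$ and $V$, and failure to accept each contribute at most $\epsilon/4$ to the error. The expected cost is at most $kT\le C^d\Psi D^4\log^4(D/\epsilon)$, because $\log\Psi\le Cd\log D$. ∎

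### A.2 Proof of Theorem 5.2

**Upper bounds.** Let $\Omega$ be the support of $\mu$. Put $t_0=\sqrt N$ and $\mathcal K=\Omega\cap\mathcal B(0,2t_0)$. Fix $k\in\{1,2\}$ and a bounded Lipschitz $g$. Subtract a constant so that $g$ has Lebesgue mean zero on $\mathcal K$.

On a convex set, the unweighted $L^k$ Poincaré inequality holds with constant $(C\cdot\text{diameter})^k$ (Payne and Weinberger, 1960; Acosta and Durán, 2004). By Lemma 6.1(c), $|V|\le6N$ on $\mathcal K$. Therefore
$$\int_{\mathcal K}|g|^kp\le C^N\int_{\mathcal K}\|\nabla g\|^kp.\tag{A.2}$$
This suffices if $\Omega=\mathcal K$, so assume that $\Omega$ is larger. Define
$$H_1=\sup_{t\ge t_0}\frac1{\omega(t)}\int_t^\infty\omega,\qquad H_2=\sup_{t\ge t_0}\Big(\int_t^\infty\omega\Big)\Big(\int_{t_0}^t\frac1\omega\Big).$$
We show that both are at most $(C\kappa)^{N/2}$. By Lemma 6.1(b), $I:=\int_0^\infty\omega\le2R^N/N$. Since $\omega$ is log-concave, the first supremum is attained at $t_0$, and
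$$H_1\le Ie^{N/2}t_0^{1-N}\le(C\kappa)^{N/2}.$$
For $H_2$, split the second integral at $R$. Since $N\ge3$, the part below $R$ contributes at most
$$Ie^N\int_{t_0}^\infty y^{1-N}dy\le Ie^Nt_0^{2-N}\le(C\kappa)^{N/2}.$$
On $[R,\infty)$ we have $(\log\omega)'\le-R/(2\kappa)$. The part above $R$ therefore contributes at most $(2\kappa/R)^2\le\kappa$.

Fix a direction $\theta$, and let $\nu(t)=\nu_\theta(t)\mathbf 1\{t\theta\in\Omega\}$. The ratio $\nu/\omega$ is still nonincreasing. Hence, for $t_0\le a\le t$ with $t\theta\in\Omega$,
$$\int_t^\infty\nu\le H_1\nu(t),\qquad\Big(\int_t^\infty\nu\Big)\Big(\int_a^t\frac1\nu\Big)\le H_2.\tag{A.3}$$
It follows that, for $a\in[t_0,2t_0]$,
$$\int_a^\infty|g(t\theta)-g(a\theta)|^k\nu(t)\,dt\le4H_k\int_a^\infty\|\nabla g(t\theta)\|^k\nu(t)\,dt.$$
For $k=1$ this is Fubini's theorem. For $k=2$ it is the criterion of Muckenhoupt (1972), which bounds the Hardy constant by four times the supremum over $t$ of the product in (A.3). Consequently
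$$\int_{2t_0}^\infty|g(t\theta)|^k\nu(t)\,dt\le8H_k\int_0^\infty\|\nabla g(t\theta)\|^k\nu(t)\,dt+2H_1|g(a\theta)|^k\nu(a).$$
Averaging over $a\in[t_0,2t_0]$ and integrating over $\theta$ gives
$$\int_{\Omega\setminus\mathcal K}|g|^kp\le8H_k\int_\Omega\|\nabla g\|^kp+2H_1\int_{\mathcal K}|g|^kp .$$
Together with (A.2), this proves both upper bounds.

For later use, apply the same averaging to the first inequality in (A.3), with $\Omega=\mathbb R^d$. Since $\operatorname{vol}(\mathcal K)\le C^N$, we obtain
$$Z\le(1+H_1)e^{6N}\operatorname{vol}(\mathcal K)\le(C\kappa)^{N/2}.\tag{A.4}$$

**Lower bounds.** Take $\delta=1$ in (6.2) and open two opposite cones:
$$V=V_0-(2N+s)\,h\,(\chi_{e_1}+\chi_{-e_1}).$$
The cones are disjoint. Lemma 6.4 therefore gives $V\in\mathcal V$ and $\mathfrak m_V(\mathbb R^d)\ge r_0^d(c\kappa)^{N/2}$.

On the cones, $|x_1|\ge\|x\|/2$. The slab $\{|x_1|\le1\}$ thus meets them only where $\|x\|\le2\le r_0$, and there $(2N+s)h\le N$. So $V\ge V_0-N$ on the slab, and its probability $\varepsilon_0$ under $\pi$ is at most $(C/\kappa)^{N/2}$.

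Let $g$ be $x_1$ clipped to $[-1,1]$. By symmetry it has mean and median zero. Also $\int|g|^kd\pi\ge1-\varepsilon_0$ and $\int\|\nabla g\|^kd\pi=\varepsilon_0$. When $\kappa$ exceeds an absolute constant, $\varepsilon_0\le1/2$, so both $1/\rho$ and $C_P$ are at least $1/(2\varepsilon_0)$. For smaller $\kappa$, take $V=\|x\|^2/2$ and decrease $c$. ∎

### A.3 Proof of Theorem 5.4(a)

We compare the laws of whole trajectories, following Das et al. (2023). Let $\eta\le c/\kappa$.

**Moments.** Let $x'=x+\Delta$ be one step from $x$, and put $Y=2\langle x,\Delta\rangle+\|\Delta\|^2$. Dissipativity and the gradient bound give
$$\mathbb EY\le-\frac{2\eta}\kappa\|x\|^2+2\eta N+\eta^2(\|x\|+\bar G)^2,\qquad\mathbb EY^2\le C\eta\|x\|^2+C\eta^2(\|x\|^4+D^4).$$
Expand $\|x'\|^4=(\|x\|^2+Y)^2$ and apply Young's inequality. This yields
$$\mathbb E\|x'\|^4\le(1-\eta/\kappa)\|x\|^4+C\eta D^4/\kappa .$$
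Hence $\sup_k\mathbb E\|x_k\|^4\le CD^4$ for every batch size, including the full batch.

**Mini-batch noise.** Given $x$, we can write $x'=x-\eta\nabla V(x)+\sqrt{2\eta}\,(\xi+\zeta)$. Here $\zeta$ is centered and independent of $\xi$, and $\|\zeta\|^2\le a:=2\eta(\|x\|+\bar G)^2$. Let $\zeta'$ be an independent copy of $\zeta$. Bounding relative entropy by the Rényi divergence of order two, and then using Hoeffding's lemma, we get
$$\mathrm{KL}(\xi+\zeta\,\|\,\xi)\le\log\mathbb Ee^{\langle\zeta,\zeta'\rangle}\le a^2/2 .$$
By the chain rule, the relative entropy of SGLD with respect to its full-batch version is at most $CK\eta^2D^4$.

**Discretization.** Let $\bar X_t$ be the Brownian interpolation of the full-batch chain. By Girsanov's theorem (see Dalalyan, 2017), its relative entropy with respect to the diffusion on $[0,K\eta]$ is at most
$$\frac14\sum_{k<K}\int_{k\eta}^{(k+1)\eta}\mathbb E\|\bar X_t-\bar X_{k\eta}\|^2dt\le CK\eta^2D^2 .$$

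**Mixing.** By Lemma 6.1(c) and (A.4), the initial density is at most $\lambda\pi$ with $\lambda=(C\kappa)^{N/2}$. At time $t$, the diffusion is therefore within $\sqrt\lambda\,e^{-t/C_P}$ of $\pi$ in total variation. By Theorem 5.2, this is at most $\epsilon/2$ for $t\ge T:=(C\kappa)^{N/2}\log(\kappa/\epsilon)$. Take $\eta=c\epsilon^2/(TD^4)$ and $K=\lceil T/\eta\rceil$. By Pinsker's inequality, the two comparisons above add at most $\epsilon/2$. ∎

### A.4 Proof of Theorem 5.4(b)

Suppose first that the step size is a constant $\eta>2$. For $V=\|x\|^2/2$, the output is a centered Gaussian with coordinate variance above $4$. Its first coordinate lies in $[-1,1]$ with probability below $0.39$, against more than $0.68$ under $\pi$. We may therefore assume that all $\eta_k\le2$.

**The potential.** For a small absolute constant $c_2\le1$, put
$$a=\frac1{\log\kappa},\qquad H=\frac N2\log(c_2\kappa a^2),\qquad r_1^2=\frac{2H}a,\qquad r_2=(1+4a)r_1 .$$
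For large $\kappa$ we have $1/\kappa\le a\le1/4$ and $N/2\le H\le N/(2a)$. It follows that $s/t^2\le a$ for $t\ge r_1$, and that $(R/r_2)^2\ge\kappa a^2/2\ge4$.

Let $\psi$ equal $1$ on $[0,r_1]$, equal $0$ on $[r_2,\infty)$, and be linear in between. Define $V(x)=v(\|x\|)$ by $v(0)=0$ and
$$v'(t)=\psi(t)\,at+(1-\psi(t))\Big(\frac t\kappa-\frac st\Big).$$
Then $v'(t)\ge t/\kappa-s/t$ and $|v'(t)/t|\le a$. On $[r_1,r_2]$ we have $\psi'=-1/(4ar_1)$ and $0\le at-t/\kappa+s/t\le4ar_1$. Hence $-1\le v''\le2a$ almost everywhere, and $V\in\mathcal V$.

**The mass lies far from the origin.** We have $v(r_2)\le H(1+4a)^2\le H+6N$. Thus $e^{-v(t)}\ge e^{-H-7N}(t/r_2)^s$ on $[r_2,R]$, and
$$\mathfrak m_V(\|x\|>r_2)\ge r_2^d\,e^{-H-7N}\,\frac{(R/r_2)^N-1}N\ge r_2^d\,e^{-H}(c_3\kappa a^2)^{N/2},$$
where $c_3\le1$ does not depend on $c_2$. With $c_2=c_3/10$, this is at least $10r_2^d$. Since $\mathfrak m_V(\|x\|\le r_1)\le r_1^d$, we get $\pi(\|x\|\le r_1)\le1/11$. An error of at most $1/10$ therefore requires $\mathbb P(\|x_K\|>r_1)\ge4/5$.

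**SGLD stays near the origin.** Until it leaves $\mathcal B(0,r_1)$, the chain coincides with the linear recursion $y_{k+1}=(1-a\eta_k)y_k+\sqrt{2\eta_k}\,\xi_k$, $y_0=x_0$. By induction, $y_k$ is a centered isotropic Gaussian with coordinate variance at most $1/(a(1-a))$. The Chernoff bound with parameter $(1-a)/2$ gives
$$\mathbb P(\|y_k\|>r_1)\le\mathbb P\big(\|\xi_0\|^2>2H(1-a)\big)\le a^{-d/2}e^{-(1-a)^2H}\le\Big(\frac{e^2}{c_2\kappa a^3}\Big)^{N/2}.$$
A union bound over $0\le k\le K$ yields $2K\ge K+1\ge\frac45(c_2\kappa a^3/e^2)^{N/2}$. ∎

## Appendix B: Proofs of the Lemmas in Section 6

### B.1 Proof of Lemma 6.1

(a) Dissipativity gives $\frac d{dt}V(t\theta)\ge t/\kappa-s/t$. Hence $(\log\nu_\theta)'\le(N-1)/t-t/\kappa=(\log\omega)'$.

(b) Let $T$ have density proportional to $\omega$. Then $T^2/\kappa$ is chi-squared with $N$ degrees of freedom, so $\mathbb ET^2=\kappa N$ and $\mathbb Ee^{T^2/(4\kappa)}=2^{N/2}$. Markov's inequality gives $\mathbb P(T\le R)\ge1/2$. Rescaling the variable by $r/R$ gives $\int_0^r\omega\ge(r/R)^N\int_0^R\omega$, which proves the first claim.

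By (a), the law of $\|x\|$ under $\pi$ has a nonincreasing density with respect to the law of $T$. It is therefore stochastically dominated by $T$. The second claim follows from the exponential moment.

(c) Apply dissipativity and smoothness at $x=-\nabla V(0)/2$:
$$-s\le\langle\nabla V(0),x\rangle+\|x\|^2=-\|\nabla V(0)\|^2/4 .$$
So $\|\nabla V(0)\|\le2\sqrt s$. For every $x$, it follows that $|V(x)|\le2\sqrt s\,\|x\|+\|x\|^2/2\le\|x\|^2+2s$. ∎

### B.2 Proof of Lemma 6.2

A covered point is within $2w$ of a queried point. By smoothness,
$$p(x)\le E(x)\le e^{4w^2}p(x)\qquad\text{for covered }x.\tag{B.1}$$
Every point $t_j\theta$ is covered, so Lemma 6.1(a) gives $E\ge p$ at uncovered points as well.

**Mass of the envelope.** By (B.1), the covered points contribute at most $e^{4w^2}Z$.

Let $x=t\theta$ be uncovered with $t\le r$. Then $t_j+w<t\le t_{j+1}$, which forces $t_{j+1}\le\gamma t_j$. Hence $t/\gamma\le t_j$, and Lemma 6.1(a) gives $p(t_j\theta)\le(\gamma t_j/t)^sp(x/\gamma)$. It follows that $E(x)\le e^{4w^2}\gamma^sp(x/\gamma)$. These points contribute at most $e^{4w^2}\gamma^NZ\le e^{5w^2}Z$.

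For $t>r$ we have $t^{d-1}E(t\theta)\le e^{4w^2}\omega(t)\,\nu_\theta(r)/\omega(r)$. By Lemma 6.1(a),
$$\frac{\nu_\theta(r)}{\omega(r)}\le\frac{\int_0^r\nu_\theta}{\int_0^r\omega}.$$
By Lemma 6.1(b), the exterior therefore contributes at most $2e^{4w^2}(R/r)^NZ$. In total,
$$\int E\le4e^{5w^2}(R/r)^NZ .$$

It remains to show that $e^{5w^2}(R/r)^N\le\Psi$. If $r<R$, this quantity is at most $e^{N/12}2^{-N}\kappa^\alpha\le\Psi$. If $r=R$, put $\bar\kappa=\kappa N/d$. The definition of $\tau$ gives $N/\tau\le d\log\bar\kappa$ and $\kappa\tau\ge\bar\kappa/\log\bar\kappa\ge\sqrt{\bar\kappa}$. Since $\alpha\ge d/6$ for $d\ge2$,
$$e^{5w^2}\le\bar\kappa^{d/12}\le(\kappa\tau)^{d/6}\le\Psi .$$

**Number of queries.** By (6.1), the sphere of radius $t_j$ carries at most $(8t_j/w)^{d-1}$ queried points. Except at the last step, the radii increase by at least $w$ and by a factor of at least $\gamma$. Using $R/w=\sqrt{120\kappa\tau}$, we get
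$$\sum_{j\le J}(t_j/r)^{d-1}\le\Big(1+\frac rw\Big)\wedge\Big(1+\frac\gamma{\gamma-1}\Big)\le C\big(\sqrt{\kappa\tau}\wedge\tau\big).$$
The identity $\frac{d-1}2-\frac{\alpha(d-1)}N=\alpha$ gives $(r/w)^{d-1}\le C^d\tau^{(d-1)/2}\kappa^\alpha$. Multiplying these bounds gives $C^d\Psi$. ∎

### B.3 Proof of Lemma 6.3

Take an algorithm that makes $\mathsf Q$ queries, and run it on $V_0$. Its queries and its output are at most $\mathsf Q+1$ points, independent of $u$. With probability at least $1-(\mathsf Q+1)/M$, none of them lies in $S_u$. On that event, the run on $V_u$ with the same random seed is identical, so its output lies outside $S_u$.

Accuracy requires the output on $V_u$ to lie in $S_u$ with probability at least $1/2-1/10$. Thus $2\mathsf Q\ge\mathsf Q+1\ge2M/5$. ∎

### B.4 Proof of Lemma 6.4

Write $t=\|x\|$. For $0\le k\le3$ and $x\neq0$, the chain rule gives the following operator norm bounds, with constants independent of $d$:
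$$\|\nabla^k\chi_u(x)\|\le C(\delta t)^{-k},\qquad\|\nabla^kh(x)\|\le Ct^{-k}\Big(\frac t{r_0}\wedge\frac{t^4}{r_0^4}\Big).\tag{B.2}$$
Hence $h\chi_u$ is $C^3$ on $\mathbb R^d$, and it vanishes at the origin together with its gradient. For $j\in\{2,3\}$, the $j$-th derivatives of $h$ and of $h\chi_u$ are bounded by $C(\delta r_0)^{-j}=C(A\sqrt N)^{-j}$. So $\|\nabla^2V_u\|\le1/\kappa+C/A^2$ and $\|\nabla^3V_u\|\le C/A^3$. Both are at most $1$ for large $A$.

The function $\chi_u$ is constant along rays, and $\langle\nabla h(x),x\rangle\in[0,1]$. Therefore
$$\langle\nabla V_u(x),x\rangle=\frac{t^2}\kappa+\langle\nabla h(x),x\rangle\big(2N-(2N+s)\chi_u(x)\big)\ge\frac{t^2}\kappa-s .$$
Thus $V_u\in\mathcal V$. The same argument applies to $V_0$.

Since $h\ge0\vee\log(t/r_0)$,
$$\mathfrak m_{V_0}(\mathbb R^d)\le\int_0^\infty t^{d-1}\big(1\wedge(r_0/t)^{2N}\big)dt\le\frac{2r_0^d}d\le r_0^d .$$
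Where $\chi_u=1$ and $t\le R$, we have $e^{-V_u}\ge(t/r_0)^se^{-N}$. By (6.1),
$$\mathfrak m_{V_u}(S_u)\ge r_0^d\,(\delta/8)^{d-1}\,\frac{e^{-N}}N\Big(\frac R{r_0}\Big)^N .$$
Since $R/r_0=\sqrt{2\kappa}\,\delta/A$, the claim holds with $c_1=1/(8A)$. ∎

### B.5 Proof of Lemma 6.5

Let $\bar\kappa=\kappa N/d$ and suppose $\tau\ge\tau_0\ge2$. Then $\Lambda:=d\log\bar\kappa$ equals $N/\tau$. Also $s\ge N/2$ and $\bar\kappa\ge\tau_0$. Put $\ell=R/4$, so that $\ell^2/\kappa=N/8$ and $\ell^2/\Lambda=\kappa\tau/8\le\bar\kappa$.

As the base potential take $V_0(x)=\kappa^{-1}(\|x\|-\ell)_+^2$. Its gradient is $(2/\kappa)$-Lipschitz, and
$$\langle\nabla V_0(x),x\rangle\ge\frac{\|x\|^2-\ell^2}\kappa\ge\frac{\|x\|^2}\kappa-s+\frac{3N}8.\tag{B.3}$$

For a constant $A'\ge1$, let $\delta=A'\sqrt\Lambda/\ell$ and $\Delta=A'\big(\sqrt\Lambda\vee(\ell/\tau)\big)$. If $\tau_0$ is large in terms of $A'$, then $\delta\le1$ and $\Delta\le\ell/4$. Draw $u\sim\sigma$ and, independently, $a$ uniformly from $[\ell/2,3\ell/4]$. Define
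$$\Phi(x)=\Lambda\,\chi_u(x)\,\chi\Big(\frac{\|x\|-a}\Delta\Big),\qquad V_{u,a}=V_0-\Phi,\qquad S_{u,a}=S_u\cap\big\{\big|\|x\|-a\big|\le\Delta\big\}.$$

The function $\Phi$ is supported in $S_{u,a}\subset\{\ell/4\le\|x\|\le\ell\}$, where $V_0$ vanishes. By (B.2) and $\delta\ell\le\Delta\le\ell/4$,
$$\|\nabla^2\Phi\|\le\frac{C\Lambda}{(\delta\ell)^2}=\frac C{A'^2},\qquad|\langle\nabla\Phi(x),x\rangle|\le\frac{C\Lambda\ell}\Delta\le\frac{CN}{A'} .$$
Choose $A'$ so that these bounds are at most $1$ and $3N/8$, respectively. By (B.3), $V_{u,a}\in\mathcal V$.

For $t\ge2\ell$ we have $(t-\ell)^2\ge t^2/4$. Hence $\mathfrak m_{V_0}(\mathbb R^d)\le(2\ell)^d+(C\kappa d)^{d/2}\le(C\ell)^d$. On the other hand, the region where $\Phi=\Lambda$ gives
$$\mathfrak m_{V_{u,a}}(S_{u,a})\ge e^\Lambda(\delta/8)^{d-1}(\ell/4)^{d-1}\Delta\ge\big(c\bar\kappa\sqrt\Lambda\big)^d\ge\big(c\sqrt{\bar\kappa}\,\ell\big)^d .$$
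For large $\tau_0$, the set $S_{u,a}$ therefore has probability at least $1/2$ under its target. Finally, for every $x$,
$$\mathbb P(x\in S_{u,a})\le\delta^{d-1}\,\frac{8\Delta}\ell\le\frac{C^d}{\kappa^{(d-1)/2}\,\tau^{d/2}\,(\tau\wedge\kappa)^{1/2}}\le\frac{C^d}\Psi,$$
because $\alpha\le(d-1)/2$. ∎

## References

- Acosta, G. and Durán, R. (2004). An optimal Poincaré inequality in $L^1$ for convex domains. *Proc. Amer. Math. Soc.* 132.
- Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13.
- Bobkov, S. and Houdré, C. (1997). Some connections between isoperimetric and Sobolev-type inequalities. *Mem. Amer. Math. Soc.* 129.
- Chak, M. (2024). On theoretical guarantees and a blessing of dimensionality for nonconvex sampling. arXiv preprint.
- Chandrasekaran, K., Dadush, D. and Vempala, S. (2010). Thin partitions: isoperimetric inequalities and sampling algorithms for some nonconvex families. *SODA*. arXiv:0904.0583.
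- Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- Chewi, S., Gerber, P., Lu, C., Le Gouic, T. and Rigollet, P. (2022). The query complexity of sampling from strongly log-concave distributions in one dimension. *COLT*.
- Dalalyan, A. (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B* 79.
- Das, A., Nagaraj, D. and Raj, A. (2023). Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. *COLT*. arXiv:2206.03792.
- He, Y. and Zhang, C. (2025). On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.
- Lee, H., Risteski, A. and Ge, R. (2018). Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*.
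- Li, L. and Wang, Y. (2022). A sharp uniform-in-time error estimate for stochastic gradient Langevin dynamics. arXiv preprint.
- Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Math.* 44.
- Naldi, E., Rando, M., Rosasco, L. and Villa, S. (2026). Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353.
- Olshen, R. and Savage, L. (1970). A generalized unimodality. *J. Appl. Probab.* 7.
- Payne, L. and Weinberger, H. (1960). An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.* 5.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Raginsky, M., Rakhlin, A. and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*. arXiv:1702.03849.
- Vacher, A., Chehab, O. and Korba, A. (2025). Sampling from multi-modal distributions with polynomial query complexity in fixed dimension via reverse diffusion. arXiv:2501.00565.
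- Welling, M. and Teh, Y. W. (2011). Bayesian learning via stochastic gradient Langevin dynamics. *ICML*.
- Xu, P., Chen, J., Zou, D. and Gu, Q. (2018). Global convergence of Langevin dynamics based algorithms for nonconvex optimization. *NeurIPS*. arXiv:1707.06618.
- Zou, D., Xu, P. and Gu, Q. (2021). Faster convergence of stochastic gradient Langevin dynamics for non-log-concave sampling. *UAI*. arXiv:2010.09597.
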